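# The Price of Coupling: Exact Convergence Rates of Policy Gradients with $f$-SoftArgmax Parameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient has polynomial sample complexity when the softmax is replaced by a heavy-tailed $f$-softargmax and the objective is regularized by the same $f$-divergence. The best guarantee stated for this algorithm, $f$-PG, is $\tilde O(\epsilon^{-12})$ samples. We show that the exponent $12$ *can be lowered to $4$*, and that *no fixed generator lowers it further*. More precisely, suppose that $(f^\star)''(-x)=x^{-\beta+o(1)}$. Among guarantees polynomial in the size of the problem, the exact rates of $f$-PG with constant hyperparameters are $\epsilon^{-(\beta+1)}$ iterations and $\epsilon^{-(\beta+2)}$ samples. One always has $\beta\ge2$. The lower bounds hold with two actions, starting from the uniform policy. The iteration bound also holds with exact gradients, where it shows that every coupled pair is slower in the worst case than softmax with a log-barrier.

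## 1 Introduction

Softmax policy gradient can take exponential time, even with exact gradients (Li et al., 2023). Labbi et al. (2026a) proposed a remedy that needs no preconditioning. Their algorithm, $f$-PG, uses one divergence generator $f$ to define both the parameterization and the regularizer. For a well-chosen Tsallis generator, they prove that the last iterate is $\epsilon$-optimal after $\tilde O(\epsilon^{-12})$ samples.

Their bound involves the fourth power of $1/(f^\star)''$, and they rank generators by this quantity. An upper bound alone cannot tell whether the ranking reflects the algorithm or its analysis, nor whether another generator would do much better. We answer both questions by determining the exponents exactly.

**Table 1.** Exponent of $1/\epsilon$ for $f$-PG on the unregularized objective.

| Generator | Iterations, previous | Iterations, **ours** | Samples, previous$^{(1)}$ | Samples, **ours** |
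|---|---|---|---|---|
| Tail $x^{-\beta+o(1)}$ | $\le2\beta+1$ | $=\beta+1$ | $\le4\beta+3$ | $=\beta+2$ |
| $\alpha$-Tsallis | $\le3+\frac2{1-\alpha}$ | $=2+\frac1{1-\alpha}$ | $\le7+\frac4{1-\alpha}$ | $=3+\frac1{1-\alpha}$ |
| Infimum over all $f$ | $\le5$ | $=3$ | $\le11$ | $=4$ |

(1) These follow from the general theorem of Labbi et al. (2026a). Their Tsallis corollaries state one more power, which comes from their choice of truncation horizon.

We make three contributions.

- We prove a last-iterate bound in which $1/(f^\star)''$ appears to the first power. With high probability, the projection step of $f$-PG is never triggered.
- For every generator, we prove necessary conditions on the temperature, the number of iterations and the batch size.
- We combine these to obtain the exponents of Table 1.

After the background in Section 2, Section 3 rewrites $f$-PG as an averaging process. Sections 4 and 5 state the upper and lower bounds. Complete proofs are in the appendix.

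**Related work.** *(Upper bounds.)* Mei et al. (2020) analyze entropy-regularized softmax policy gradient through a Łojasiewicz inequality, whose constant involves the *square* of the smallest action probability. The analogous square appears in Labbi et al. (2026a,b). For bandits with exact gradients, Mei et al. instead contract the residual between rewards and rescaled logits. We extend that idea to MDPs and noisy gradients, using statewise control of value increments in the spirit of Agarwal et al. (2021) and Liu et al. (2024). Faster rates are known under gradient domination assumptions (Yuan et al., 2022; Cesani et al., 2026) or with preconditioning (Barua & Khodadadian, 2026).

*(Lower bounds.)* The closest result is that of Li et al. (2023), for the unregularized softmax with three actions and exact gradients. We borrow their idea of a chain that amplifies the delay of many replicated states. Our amplification comes from changes in state visitation, so it works for every generator and tolerates noise. We know of no earlier lower bound for $f$-PG with a heavy-tailed generator.

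## 2 Background

**Reinforcement learning.** We work with a finite MDP $(\mathcal S,\mathcal A,\gamma,\mathsf P,\mathsf r,\rho)$, with rewards in $[0,1]$ and $\rho_{\min}:=\min_s\rho(s)>0$. We write $v_\pi(\rho)$ for the value of $\pi$ and $v_\star(\rho)$ for the optimal value. Fix $\underline\pi\in(0,1/2)$. The reference policy satisfies $\pi_{\rm ref}(a|s)>\underline\pi$.

**Generators.** We normalize $f(1)=f'(1)=0$ and keep the assumption of Labbi et al. (2026a).

**Assumption $\mathbf A_f$.** *The function $f$ is bounded and strictly convex on $[0,1/\underline\pi]$, and thrice differentiable in the interior. Moreover:*

1. *$f'(0^+)=-\infty$, and $|f'/f''|$ has a finite limit at $0$;*
2. *$1/(uf''(u))\le\omega_f$ and $|f'''(u)|/f''(u)^2\le\kappa_f$, where $\omega_f\ge1$;*
3. *for some $\iota_f\in(0,1]$, $f''$ decreases on $(0,\iota_f]$ and is at most $f''(\iota_f)$ afterwards.*

Define
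$$K_f:=\max\{2,\omega_f,\kappa_f,1/\iota_f,\sup f\},\qquad \Gamma_f(x):=\sup\{f''(u):f'(u)\ge-x\}.$$
The function $\Gamma_f$ is nondecreasing. It equals $1/(f^\star)''(-x)$ for $x\ge|f'(\iota_f)|$, where $f^\star$ is the convex conjugate. Since $f(0)=\int_0^1|f'|=\int_0^\infty y\,(f^\star)''(-y)\,dy$, every generator satisfies
$$\Gamma_f(x)\ge x^2/(2K_f).\tag{1}$$
For $\alpha\in(0,1)$, the $\alpha$-Tsallis generator has $f''(u)=u^{\alpha-2}$, so
$$\Gamma_f(x)=(1+(1-\alpha)x)^{1+1/(1-\alpha)},\qquad K_f\le1/\alpha+2\underline\pi^{-2}.\tag{2}$$

**Coupled parameterization and regularization.** The $f$-softargmax policy is defined by
$$f'\big(\pi_\theta(a|s)/\pi_{\rm ref}(a|s)\big)=\theta(s,a)-\mu_\theta(s),$$
where $\mu_\theta(s)$ is a normalizer. Let $\mathrm D_\theta(s)\in[0,K_f]$ be the $f$-divergence of $\pi_\theta(\cdot|s)$ from $\pi_{\rm ref}(\cdot|s)$. For a temperature $\lambda>0$, let $v_\theta^f$ be the value of $\pi_\theta$ for the reward $\mathsf r_\theta^f:=\mathsf r-\lambda\mathrm D_\theta$. Put
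$$J(\theta):=v^f_\theta(\rho),\qquad J^\star:=\max J,\qquad q_\theta:=\mathsf r+\gamma\mathsf Pv^f_\theta,\qquad d_\theta(s):=\sum_{h\ge0}\gamma^h\mathbb P(S_h=s).$$

**The $f$-PG algorithm.** Start from $\theta_0=0$. Each iteration adds $\eta$ times the average, over $B$ independent trajectories of length $H$, of
$$\hat g=\sum_{h<H}\Big[R_h\nabla\log\pi_\theta(A_h|S_h)-\lambda\gamma^h\nabla\mathrm D_\theta(S_h)\Big],\qquad R_h=\sum_{j=h}^{H-1}\gamma^j\mathsf r_\theta^f(S_j,A_j).$$
A projection follows. It changes the policy only if some ratio $\pi_\theta/\pi_{\rm ref}$ is at most $\tau/2$, where $\tau\le\underline\pi/2$ and $f'(\tau)\le-16/(\lambda(1-\gamma)^2\rho_{\min})$. All our results hold with or without it. We ignore per-state shifts of the logits, which affect nothing.

**Complexity.** The *size* of a problem is $\max\{K_f,1/\underline\pi,1/\rho_{\min},1/(1-\gamma)\}$. It bounds $|\mathcal S|$ and $|\mathcal A|$. A *tuning* is a tuple $(\lambda,\eta,B,H,T)$ with
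$$\eta\,\omega_f(1+\lambda)\le1,\qquad H\ge\log(1/\epsilon).$$
It is *$(\epsilon,K)$-accurate* if, on every problem of size at most $K$,
$$\mathbb E[v_\star(\rho)-v_{\theta_t}(\rho)]\le\epsilon\qquad\text{for all }T\le t\le T/\epsilon .$$
At $\gamma=1/2$, the discount factor of our hard instances, Labbi et al. (2026a) impose stricter conditions on $\eta$ and $H$. Their guarantee holds for all $t\ge T$, so our lower bounds apply to guarantees of their form.

The *iteration exponent* of a fixed $f$ is the infimum of those $\mathsf a$ for which, for some $\mathsf b$ and all $K\ge2$, $\epsilon\le1/2$, there is an $(\epsilon,K)$-accurate tuning with $T\le K^{\mathsf b}\epsilon^{-\mathsf a}$. The *sample exponent* is defined with $TBH$ in place of $T$.

## 3 Coupling as Averaging

An *edge* is a triple $e=(s,a,a')$ with $a<a'$, identified with the vector $\mathbf 1_{(s,a)}-\mathbf 1_{(s,a')}$. Let $E$ be the set of edges and $\operatorname{sp}(\theta):=\max_e|\langle e,\theta\rangle|$. Let $\Pi$ subtract from each state's block its mean. At state $s$, set
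$$w_a:=\frac{\pi_{\rm ref}(a|s)}{f''(\pi_\theta(a|s)/\pi_{\rm ref}(a|s))},\qquad m_\theta^e:=\frac{w_aw_{a'}}{\sum_{a''}w_{a''}},\qquad M_\theta^e:=d_\theta(s)\,m_\theta^e .$$
The formulas of Labbi et al. (2026a) for the policy Jacobian and the gradient become
$$\frac{\partial\pi_\theta}{\partial\theta}=\sum_em_\theta^e\,ee^\top,\qquad\nabla J(\theta)=M_\theta u_\theta,\tag{3}$$
where $M_\theta:=\sum_eM_\theta^e\,ee^\top$ and $u_\theta:=\Pi(q_\theta-\lambda\theta)$.

The matrix $M_\theta$ is a graph Laplacian. With $q_\theta$ frozen, a gradient step therefore averages the residual $u_\theta$ along edges. Some edges are very slow, but they also carry proportionally little noise and bias. Call $\theta$ *$\bar r$-bounded* if $|\mathsf r_\theta^f|\le\bar r$ and $\lambda\operatorname{sp}(\theta)\le\bar r$.

**Lemma 3.1.** *We have $\hat g=\sum_eZ^ee$, where, for $\bar r$-bounded $\theta$,*
$$|Z^e|\le\frac{2\omega_f\bar r}{(1-\gamma)^2},\qquad\mathbb E(Z^e)^2\le\frac{6\omega_f\bar r^2}{(1-\gamma)^3}M^e_\theta,$$
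$$\mathbb EZ^e=M_\theta^e(\langle e,u_\theta\rangle+b^e),\qquad|b^e|\le\frac{3\bar r(H+1)\gamma^H}{(1-\gamma)^2\rho_{\min}}.$$

Write $M_t=M_{\theta_t}$, and let $\xi_t^e$ be the centered batch average of $Z^e$. Before projection,
$$\theta_{t+1}=\theta_t+\eta M_tu_{\theta_t}+\eta\sum_e(M_t^eb_t^e+\xi_t^e)\,e.\tag{4}$$
We absorb the noise into a linear filter, as Tsitsiklis (1994) did for Q-learning.

**Lemma 3.2.** *Let $0<\sigma\le\bar r$, $\delta\in(0,1]$, $T_1\ge2$ and $\eta\sigma\omega_f\le1-\gamma$. Define $n_0^e=0$ and $n_{t+1}^e=(1-\eta\sigma M_t^e)n_t^e+\eta\xi_t^e$. Suppose that*
$$\frac\eta B\le\frac{(1-\gamma)^3\sigma\delta^2}{24\,\omega_f\bar r^2\log(4|E|T_1^2)}.$$
*With probability at least $1-1/T_1$, we have $|n_t^e|\le\delta$ for all $e$ and all $t\le T_1$ such that $\theta_0,\dots,\theta_{t-1}$ are $\bar r$-bounded.*

Bounded errors do not accumulate under averaging, however unequal the weights. The next lemma is in the spirit of results on consensus under bounded disturbances (Bauso et al., 2006).

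**Lemma 3.3.** *Let $z_0=0$ and $z_{t+1}=z_t-\sum_ek_t^e(\langle e,z_t\rangle-h_t^e)\,e$, where $k^e_t\ge0$, $\sum_ek_t^e\le1/2$ and $|h_t^e|\le h$. Then $\|z_t\|_\infty\le|\mathcal A|h/2$ for all $t$.*

These lemmas are proved in Appendix A.

## 4 Convergence Analysis of $f$-PG

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. Consider a problem of size at most $K$. Let $\lambda\le1/K$, $T_1\ge2$, and*
$$\eta\le K^{-c},\qquad\frac\eta B\le\frac{\lambda}{K^c\log T_1},\qquad H\ge K^c\log(1/\lambda).$$
*With probability at least $1-1/T_1$, for all $t\le T_1$, the projection is inactive and*
$$v_\star(\rho)-v_{\theta_t}(\rho)\le K^c\exp\Big(-\frac{\eta\lambda t}{K^c\,\Gamma_f(8K^2/\lambda)}\Big)+K^c\lambda.$$

***Sketch of the proof.*** Lemmas 3.2 and 3.3 yield a sequence near $(\theta_t)$ that follows the gradient up to a small relative error. Along it, every change in $q$ is bounded by a multiple of the increase in $J$. The residual norm plus a multiple of the optimality gap then contracts at the rate of the slowest edge. The full proof is in Appendix B.

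**Corollary 4.2.** *For an absolute constant $c'$ and all $\epsilon\le1/2$, there is an $(\epsilon,K)$-accurate tuning with*
$$T\le\frac{K^{c'}}\epsilon\,\Gamma_f\Big(\frac{K^{c'}}\epsilon\Big)\log\frac1\epsilon,\qquad B\le\frac{K^{c'}}\epsilon\log\frac T\epsilon,\qquad H\le K^{c'}\log\frac1\epsilon .$$
*For $\epsilon\le\exp(-2)$, the Tsallis generator with $\alpha=1/\log(1/\epsilon)$ needs $\tilde O(\epsilon^{-3})$ iterations and $\tilde O(\epsilon^{-4})$ samples, up to factors polynomial in $1/\underline\pi$, $1/\rho_{\min}$ and $1/(1-\gamma)$.*

## 5 Lower Bounds for $f$-PG

With two actions and a uniform reference, a logit difference $x$ gives the probability $p(x)$ solving $f'(2p)-f'(2-2p)=x$. Define
$$\Lambda_f(x):=\int_0^x\frac{1-p(y)}{p'(y)}\,dy .$$

**Theorem 5.1.** *Fix $k\ge1$ and $\nu\in(0,1/10]$, and let $\epsilon$ be small enough in terms of $(k,\nu,\underline\pi)$. Let $f$ be any generator with $K_f\le\log^k(1/\epsilon)$. Every $(\epsilon,\epsilon^{-\nu})$-accurate tuning with $T\le\epsilon^{-k}$ satisfies*
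$$\text{(i)}\ \ \lambda\le144\,\omega_f\,\epsilon,\qquad\text{(ii)}\ \ \eta T\ge\frac{\epsilon^\nu}\lambda\,\Gamma_f\Big(\frac{\epsilon^\nu}\lambda\Big),\qquad\text{(iii)}\ \ \frac\eta B\le\epsilon^{1-\nu}\Lambda_f\Big(\frac{\epsilon^{1-\nu}}\lambda\Big).$$
*The hard instances have two actions, a uniform reference policy and $\gamma=1/2$. Parts (i) and (ii) also hold with exact gradients, and when accuracy is required only of the best of the first $T$ iterates.*

***Sketch of the proof.*** Part (i) is the regularization bias. For (ii), we build a chain in which each state is visited often while its optimal action looks bad, and rarely afterwards. Each state then takes much longer to recover than its predecessor, until the logits reach the scale $1/\lambda$ at which the regularizer acts. For (iii), we show that larger noise makes the algorithm play both arms of a bandit almost equally often. The full proof is in Appendix C.

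**Corollary 5.2 (Exact exponents).** *Let $\beta_f:=\limsup_{x\to\infty}\log\Gamma_f(x)/\log x\in[2,\infty]$.*

1. *The iteration exponent of every $f$ equals $\beta_f+1\ge3$.*
2. *The sample exponent of every $f$ is at least $4$.*
3. *If the limsup is a finite limit, the sample exponent equals $\beta_f+2$.*

**Corollary 5.3 (Complexity for $\alpha$-Tsallis).** *The iteration and sample exponents are $2+\frac1{1-\alpha}$ and $3+\frac1{1-\alpha}$. If $\alpha\in[1/\log(1/\epsilon),1/2]$ is tuned to $\epsilon$, then for $\nu\in(0,1/10]$ and small $\epsilon$, every $(\epsilon,\epsilon^{-\nu})$-accurate tuning has $TB\ge\epsilon^{-4+8\nu}$.*

The choice $\alpha\asymp1/\log(1/\epsilon)$ of Labbi et al. (2026a) thus attains the optimal exponent.

**Remark 5.4 (Comparison with an uncoupled pair).** With exact gradients and a constant step size, softmax with a log-barrier has an $\epsilon$-optimal best iterate after $\operatorname{poly}(K)\,\epsilon^{-2}$ steps (Agarwal et al., 2021). Under the same criterion, Theorem 5.1 and (1) show that every coupled pair has exponent at least $3$.

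## 6 Conclusion

The tail of $(f^\star)''$ determines the cost of $f$-PG, and the best exponents over all generators are $3$ for iterations and $4$ for samples.

The lower bounds concern worst-case guarantees polynomial in the problem size, with constant hyperparameters and the step sizes of Section 2. Part (iii) of Theorem 5.1 also uses the estimator $\hat g$ and accuracy over a window of iterations. We leave schedules and larger steps open. For non-Tsallis generators redesigned for each $\epsilon$, with $K_f$ polylogarithmic, we place the best sample exponent only between $3$ and $4$.

# Appendix

## A Proofs for Section 3

Assumption $\mathbf A_f$ gives $w_a\le\omega_f\pi_\theta(a|s)$. Hence $m^e_\theta\le\omega_f\min\{\pi_\theta(a|s),\pi_\theta(a'|s)\}$.

**Proof of Lemma 3.1.** By (3), $\hat g=\sum_eZ^ee$ with
$$Z^e=m_\theta^e\sum_{h<H}\mathbf 1_{S_h=s}\Big[\Big(\frac{\mathbf 1_{A_h=a}}{\pi_\theta(a|s)}-\frac{\mathbf 1_{A_h=a'}}{\pi_\theta(a'|s)}\Big)R_h-\gamma^h\lambda\langle e,\theta\rangle\Big].\tag{5}$$
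Put
$$\chi_h:=m_\theta^e\mathbf 1_{S_h=s}\Big(\frac{\mathbf 1_{A_h=a}}{\pi_\theta(a|s)}+\frac{\mathbf 1_{A_h=a'}}{\pi_\theta(a'|s)}+1\Big).$$
Then $\chi_h\le2\omega_f$, $\mathbb E\chi_h=3m_\theta^e\mathbb P(S_h=s)$, and $|Z^e|\le\frac{\bar r}{1-\gamma}\sum_h\gamma^h\chi_h$. This gives the almost sure bound, and also $\mathbb E|Z^e|\le3\bar rM_\theta^e/(1-\gamma)$. Their product bounds the second moment.

For $H=\infty$, we have $\mathbb E[R_h|S_h,A_h]=\gamma^h(q_\theta(S_h,A_h)-\lambda\mathrm D_\theta(S_h))$, so $\mathbb EZ^e=M^e_\theta\langle e,u_\theta\rangle$. Truncation changes $Z^e$ by at most $\frac{\bar r}{1-\gamma}\sum_h\gamma^{\max(h,H)}\chi_h$. Taking expectations and using $m^e_\theta\le M^e_\theta/\rho_{\min}$ bounds $b^e$. ∎

**Proof of Lemma 3.2.** Stop at the first iterate that is not $\bar r$-bounded. Set $\ell=\log(4|E|T_1^2)$, $\mu=\pm2\ell/\delta$ and $a_t=\eta\sigma M_t^e\in[0,1]$.

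Conditionally on the past, $\mu\eta\xi_t^e$ is a sum of $B$ independent centered terms. By Lemma 3.1 and the hypothesis, each has modulus at most $1$, and their total variance is at most $a_t\ell$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_t\exp(\mu n_{t+1}^e)\le\exp\big((1-a_t)\mu n_t^e+a_t\ell\big)\le\exp(\mu n_t^e)+\exp(\ell).$$
So $\exp(\mu n_t^e)+(T_1-t)\exp(\ell)$ is a nonnegative supermartingale. By Ville's inequality, it reaches $\exp(2\ell)$ with probability at most $2T_1\exp(-\ell)$. Sum over edges and both signs. ∎

**Proof of Lemma 3.3.** Let $\psi(j)=hj(|\mathcal A|-j)/2$. Let $\mathcal Z$ be the convex set of vectors with zero block sums such that $\sum_{a\in U}z(s,a)\le\psi(|U|)$ for all $s$ and all $U\subseteq\mathcal A$.

The update is a convex combination of the identity and the maps $z\mapsto z-\frac12(\langle e,z\rangle-h_t^e)e$. Such a map changes the sum over $U$ only if $U$ contains exactly one endpoint of $e$, say $a$. The new sum is the mean of the old sums over $U\setminus\{a\}$ and $U\cup\{a'\}$, plus $\pm h_t^e/2$. It is therefore at most
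$$\tfrac12\big(\psi(|U|-1)+\psi(|U|+1)\big)+h/2=\psi(|U|).$$
Thus $z_t\in\mathcal Z$ for all $t$. Take $U$ to be a singleton or its complement. ∎

## B Proof of the Upper Bound

Here $C$ denotes a quantity bounded by an absolute power of $K$, and $\|\cdot\|$ is the Euclidean norm. We choose $\delta=K^{-c_1}$, with $c_1$ large enough that every product $C\delta$ below is small. We then choose $c$ large in terms of $c_1$. No $C$ depends on these choices.

### B.1 Regularity of the objective

**Lemma B.1.** *Let $\|z\|\le1/C$ and $G=\|\nabla J(x)\|$. Then:*

- *(a) $f'(\pi_x/\pi_{\rm ref})\ge-\operatorname{sp}(x)$, $\ \sum_eM^e_x\le C$, and $M_x\succeq\Pi/(K^2\Gamma_f(\operatorname{sp}(x)))$.*
- *(b) The ratios $m_{x+z}^e/m_x^e$ and $d_{x+z}(s)/d_x(s)$ are within $C\|z\|$ of $1$.*
- *(c) $\sum_eM_x^e|\langle e,u_x\rangle|\le CG$.*
- *(d) $|J(x+z)-J(x)-\langle\nabla J(x),z\rangle|\le C(G+\lambda)\|z\|^2$.*
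- *(e) $\rho_{\min}\|v^f_{x+z}-v_x^f\|_\infty\le G\|z\|+C(G+\lambda)\|z\|^2$.*
- *(f) $J^\star-J(x)\le C\|u_x\|$.*

*Proof.* (a) At each state some ratio $\pi_x/\pi_{\rm ref}$ is at least $1$, so $\mu_x(s)\le\max_ax(s,a)$. This gives the first claim and $w_a\ge\underline\pi/\Gamma_f(\operatorname{sp}(x))$. The second follows from $m^e_x\le\omega_f$. For the third, the block of $M_x$ at $s$ has quadratic form $y\mapsto d_x(s)\min_\mu\sum_aw_a(y_a-\mu)^2$.

(b) The normalizer is monotone in the logits and commutes with shifts, so it is $1$-Lipschitz for $\|\cdot\|_\infty$. By $\mathbf A_f$, $\log(f^\star)'$ is $\omega_f$-Lipschitz and $\log(f^\star)''$ is $\kappa_f$-Lipschitz. Hence $\log\pi_x(a|s)$ and $\log m_x^e$ are $6K_f$-Lipschitz. Finally, $d_x^\top=\rho^\top(I-\gamma\mathsf P_{\pi_x})^{-1}$ is $C$-Lipschitz, and its entries are at least $\rho_{\min}$.

(c) Let $\bar u$ be the $w$-weighted mean of $u=u_x(s,\cdot)$. The gradient has entries $d_x(s)w_a(u_a-\bar u)$. Now use $|u_a-u_{a'}|\le|u_a-\bar u|+|u_{a'}-\bar u|$.

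(d, e) Subtracting Bellman equations gives $v^f_{x+z}(s_0)-v^f_x(s_0)=\sum_sd_{x+z}^{s_0}(s)A_s$. Here $d^{s_0}_{x+z}\le d_{x+z}/\rho_{\min}$ is the occupancy from $s_0$, and
$$A_s=\langle(\pi_{x+z}-\pi_x)(\cdot|s),q_x(s,\cdot)\rangle-\lambda(\mathrm D_{x+z}(s)-\mathrm D_x(s))=\int_0^1\sum_{e\text{ at }s}m_{x+tz}^e\langle e,z\rangle\langle e,u_x-\lambda tz\rangle\,dt .$$
By (b) and (c),
$$\sum_s\big|d_{x+z}(s)A_s-\langle\nabla_sJ(x),z(s,\cdot)\rangle\big|\le C(G+\lambda)\|z\|^2 .$$
Both claims follow.

(f) Use the same identity with $x+z$ a maximizer of $J$. The softargmax $\pi_x(\cdot|s)$ maximizes the inner product with $x(s,\cdot)$ minus the divergence. Therefore $A_s\le\langle(\pi_{x+z}-\pi_x)(\cdot|s),u_x(s,\cdot)\rangle\le2\|u_x\|$. ∎

### B.2 Proof of Theorem 4.1

Let $\bar r=8/((1-\gamma)\rho_{\min})$, and note that $|\mathsf r^f_\theta|\le1$. Work on the event of Lemma 3.2, with $\sigma=\lambda$ and tolerance $\delta^2$. By the choice of $H$, $|b_t^e|\le\lambda\delta^2$ whenever $\theta_t$ is $\bar r$-bounded.

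We construct $(x_t)$ with $x_0=0$, and prove by induction that
$$\|\theta_t-x_t\|\le\delta,\qquad\lambda\operatorname{sp}(\theta_t)\le\bar r.\tag{6}$$
We prove (6) for the iterate before projection. By Lemma B.1(a), the projection is then inactive. Assume (6) up to time $t$. Write $u_t=u_{x_t}$ and $G_t=\|\nabla J(x_t)\|$, so that $\|u_t\|,G_t\le C$.

**Step 1: removing the noise.** By Lemma B.1(e), we can split
$$q_{\theta_t}-q_{x_t}=y_t+y_t',\qquad\|y_t\|\le C\delta G_t,\qquad\|y_t'\|\le C\lambda\delta^2 .$$
Define $x_{t+1}:=x_t+\eta M_t(u_t+y_t)$. Let $n_t=\sum_en_t^ee$ and $z_t=\theta_t-x_t-n_t$. By (4),
$$z_{t+1}=z_t-\eta\lambda\sum_eM_t^e(\langle e,z_t\rangle-h_t^e)\,e,\qquad h_t^e=n_t^e-\langle e,n_t\rangle+\frac{\langle e,y_t'\rangle+b_t^e}\lambda .$$
Since $|h_t^e|\le C\delta^2$, Lemma 3.3 gives $\|\theta_{t+1}-x_{t+1}\|\le C\delta^2\le\delta$.

**Step 2: value increments.** Lemma B.1(b, c) gives
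$$\|M_tu_t-\nabla J(x_t)\|\le C\delta G_t.\tag{7}$$
So $\|x_{t+1}-x_t-\eta\nabla J(x_t)\|\le C\delta\eta G_t$. Lemma B.1(d, e) then yields
$$\rho_{\min}\|v^f_{x_{t+1}}-v^f_{x_t}\|_\infty\le1.1\,\eta G_t^2\le2\big(J(x_{t+1})-J(x_t)\big).\tag{8}$$
We have $J(0)\ge0$ and $J\le1/(1-\gamma)$. Summing (8) gives
$$\sum_{j\le t}\operatorname{sp}(q_{x_{j+1}}-q_{x_j})\le\frac4{(1-\gamma)\rho_{\min}}.$$

**Step 3: bounding the logits.** The residual satisfies
$$u_{t+1}=u_t-\eta\lambda M_t(u_t+y_t)+\Pi(q_{x_{t+1}}-q_{x_t}).\tag{9}$$
Given the matrices, this recursion is linear. By Lemma 3.3, the inputs $y_j$ contribute at most $C\delta$ to $\operatorname{sp}(u_{t+1})$. Each $I-\eta\lambda M_j$ is block diagonal and stochastic, so it does not increase $\operatorname{sp}$. Since $\operatorname{sp}(u_0)\le1/(1-\gamma)$,
$$\operatorname{sp}(u_{t+1})\le\frac5{(1-\gamma)\rho_{\min}}+C\delta .$$
Together with $\operatorname{sp}(q_{x_{t+1}})\le2/(1-\gamma)$ and Step 1, this proves (6) at time $t+1$.

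**Step 4: contraction.** By (7), $G_t\le2\|M_tu_t\|$. Also $\|M_tu_t\|^2\le Cu_t^\top M_tu_t$. Therefore
$$\|u_t-\eta\lambda M_t(u_t+y_t)\|^2\le\|u_t\|^2-\eta\lambda(2-C\delta-C\eta)\,u_t^\top M_tu_t\le(1-2a)\|u_t\|^2,$$
where $a:=\eta\lambda/(2K^2\Gamma_f(8K^2/\lambda))$. By (8) and (9), for some $C_1\le C$,
$$\|u_{t+1}\|\le(1-a)\|u_t\|+C_1\big(J(x_{t+1})-J(x_t)\big).$$
Set $V_t=\|u_t\|+C_1(J^\star-J(x_t))$. Lemma B.1(f) gives $V_t\le C\|u_t\|$, so
$$V_{t+1}\le V_t-a\|u_t\|\le(1-a/C)V_t .$$
Finally $V_0\le C$, and $J^\star-J(\theta_t)\le C(V_t+\lambda)$ by Lemma B.1(d, f). Removing the regularizer changes every value by at most $\lambda K^2$. ∎

**Proof of Corollary 4.2.** Take $\lambda=\epsilon/(4K^c)$, $\eta=K^{-c}$ and $H=\lceil K^c\log(1/\lambda)\rceil$. Let $T$ be the first integer at which the first term in Theorem 4.1 is at most $\epsilon/4$. Take $T_1=\lceil T/\epsilon\rceil$ and $B=\lceil\lambda^{-1}\log T_1\rceil$. The failure event contributes at most $K/T_1\le\epsilon/2$ to the expected gap. For Tsallis, use (2), the bound $1+1/(1-\alpha)\le2+2\alpha$, and $\epsilon^{-2\alpha}=\exp(2)$. ∎

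## C Proof of the Lower Bounds

Here $\lesssim$ and $\tilde O$ hide powers of $\log(1/\epsilon)$, hence of $K_f$, and constants depending on $(k,\nu)$. Put $r:=\epsilon^{\nu/4}$.

Every instance has actions $\{0,1\}$, discount $\gamma=1/2$, and an absorbing state $\bot$ with zero reward. By (5), the logits at $\bot$ stay at zero. All trajectories reach $\bot$ within $H$ steps, so there is no truncation bias. At each state, $x=\theta(s,1)-\theta(s,0)$ moves by $2\eta$ times the batch average of $Z^e$, with $e$ oriented so that $\langle e,\theta\rangle=x$. By Lemma B.1(a), the projection is inactive while $\lambda|x|\le1$.

### C.1 The two-action parameterization

Let $m=p'$, $\bar p=\min(p,1-p)$ and $Y(x)=\int_0^xdy/m(y)$. The function $m$ is the edge weight. It is even, and $1/m=2f''(2p)+2f''(2-2p)$. As shown above, $m\le\omega_f\bar p$, and $\log p$, $\log(1-p)$ and $\log m$ are $6K_f$-Lipschitz.

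**Lemma C.1.** *For $x\ge0$, we have $1/m(x)\le4\Gamma_f(x)$ and $\Lambda_f(x)\lesssim Y(x)^{2/3}$. For $x\ge4K_f^3$, we have $1/m(x)\ge\Gamma_f(x/2)$ and $\bar p(x)\le K_f/x$.*

*Proof.* The first bound follows from $f'(2\bar p)\ge-x$.

From $f(0)=\int_0^1uf''(u)\,du$ and $\mathbf A_f$, we get $f''(u)\le2K_f^3/\min(u,1)^2$. Thus $m\gtrsim\bar p^2$, and $Y=\int dp/m^2\lesssim\bar p^{-3}$. It follows that $\Lambda_f=\int\bar p\,dY\lesssim Y^{2/3}$.

The same estimate gives $f'(2),|f'(\iota_f)|\le2K_f^3$. For $x\ge4K_f^3$, we therefore have $f'(2\bar p)\le-x/2\le f'(\iota_f)$, whence $f''(2\bar p)\ge\Gamma_f(x/2)$. Also $f(0)\ge2\bar p\,|f'(2\bar p)|\ge\bar px$. ∎

### C.2 The temperature: part (i)

A *bandit* has states $s$ and $\bot$, each of initial mass $1/2$, and both actions at $s$ lead to $\bot$. Put $\bar x=1/(6\omega_f)$. Give action $1$ the reward $\Delta=\min(\lambda,1)\bar x/4$, and action $0$ the reward $0$.

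If $|x|\le\bar x$, then $\bar p\ge1/3$ and $\mathrm D_\theta(s)=\int_0^xy\,m(y)\,dy\le\bar x/24$. So $|R_0|/\bar p\le\lambda\bar x$. By (5) and $2\eta\lambda m\le1$, the next value of $x$ is a convex combination of $x$ and numbers $\pm R_0/(\lambda\pi_\theta(A_0|s))$. All of these lie in $[-\bar x,\bar x]$.

Hence $\bar p\ge1/3$ forever, and the projection is inactive. The gap is always at least $\Delta/6=\min(\lambda,1)/(144\omega_f)$, which proves (i). The argument also applies to exact gradients. ∎

### C.3 The number of iterations: part (ii)

Put $X=\epsilon^\nu/\lambda$, and suppose that $\eta T<X\Gamma_f(X)$. By (i), $X\ge2K_f^3$.

**The instance.** Let $N=\lfloor\epsilon^{-\nu}/4\rfloor$, $n=\lceil5k/\nu\rceil$ and $c_i=36^{-i}$. Besides $\bot$, there are $N$ copies of a state $s_0$, chain states $s_1,\dots,s_n$, and feeders $s_1',\dots,s_n'$. A move to $s_0$ selects a uniformly random copy.

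| State | Action 1 (cost $0$) | Action 0 |
|---|---|---|
| copy of $s_0$ | to $\bot$ | to $\bot$, cost $c_0$ |
| $s_i$ | to $s_{i-1}$ | to $\bot$, cost $c_i$ |
| $s_i'$ | to $s_{i-1}$ | to $s_i$, cost $2c_i$ |

In the table, a move to $\bot$ has reward $r(2-\text{cost})$, and any other move has reward $r(1-\text{cost})$. The value of a nonterminal state is then $r(2-\ell)$, where $\ell\in[0,1]$ is its expected discounted cost. Always playing action $1$ is optimal.

Each non-feeder has initial mass $\rho_{\min}=1/(4N)$. The feeders share the rest equally, so each has mass at least $1/(2n)$. The size is at most $\epsilon^{-\nu}$.

At a nonterminal state, write $p_t=p(x_t)$, and let $d_t\le1$ be its occupancy. Let $\Delta_t\in[-1,1]$ be the expected discounted cost of action $0$ minus that of action $1$.

**Step 1: three pathwise inequalities.** Apply Lemma 3.2 with $\bar r=2r$, $\sigma=r$, $\delta=r^{1/3}$ and $T_1=\lceil\epsilon^{-k}\rceil$. Its hypothesis holds because $\eta/B\le1$ and $\sigma\delta^2/\bar r^2=r^{-1/3}/4$. Work on its event, which has probability at least $1/2$. With exact gradients, take $n_t^e=0$.

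Set $\tilde x_t=x_t-2n_t^e$ and $\varsigma=2\eta r$. Regularization changes $q$ by $O(\lambda K_f)$. So, as long as $|x_t|\le5X$ at all states, (4) gives
$$\tilde x_{t+1}-\tilde x_t=\varsigma\,d_t\,m(x_t)\,(\Delta_t+O(\delta)).$$
The segment from $\tilde x_t$ to $\tilde x_{t+1}$ lies within $3\delta$ of $x_t$. For $\phi\in\{1,p,1-p\}$, the Lipschitz bounds therefore give
$$\int_0^{\tilde x_t}\frac\phi m=\varsigma\sum_{j<t}d_j\,\phi(x_j)\,(\Delta_j+\tilde O(\delta)).\tag{10}$$
Taking $\phi=1$ shows that $|Y(\tilde x_t)|\le2\varsigma t<X\Gamma_f(X)\le Y(4X)$, by Lemma C.1. By induction, $|x_t|\le5X$ and (10) hold for all $t\le T$.

The error terms in (10) are at most $\zeta:=c_n/4$. If $p_t>2/3$, then $\tilde x_t\ge1/(4\omega_f)$, so $Y(\tilde x_t)\gtrsim1$. Also, $\int_0^x(1-p)/m$ and $-\int_0^xp/m$ are both at most $\Lambda_f(|x|)$. With Lemma C.1, we obtain at every nonterminal state:
$$p_t>2/3\quad\Longrightarrow\quad\varsigma\sum_{j<t}d_j(\Delta_j+\zeta)\gtrsim1,\tag{11}$$
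$$\varsigma\sum_{j<t}d_j(1-p_j)(\Delta_j-\zeta)\lesssim(\varsigma t)^{2/3},\tag{12}$$
$$\varsigma\sum_{j<t}d_j\,p_j\,(-\Delta_j-\zeta)\lesssim(\varsigma t)^{2/3}.\tag{13}$$

**Step 2: the states recover in order.** Let $t_i$ be the first time $t\le T$ with $p_t(s_i)>2/3$, at some copy if $i=0$. Suppose that $t_n$ exists.

Let $\ell_i$ be the expected cost at $s_i$, averaged over copies if $i=0$. For $i\ge1$, at all times,
$$\Delta(s_i)=c_i-\frac{\ell_{i-1}}2,\qquad\Delta(s_i')=2c_i+\frac{\ell_i-\ell_{i-1}}2\ge\Delta(s_i)+c_i.\tag{14}$$
Before $t_{i-1}$, we have $\ell_{i-1}\ge c_{i-1}/3=12c_i$. Since $\ell_i$ is a convex combination of $c_i$ and $\ell_{i-1}/2$, it is at most $\ell_{i-1}/2$. Hence
$$\Delta_j(s_i)\le\Delta_j(s_i')\le-c_i\qquad\text{for }j<t_{i-1}.\tag{15}$$
By (11), all the $t_i$ exist and $1\le t_0<\dots<t_n$. For the same reason, $p_j(s_i')\le2/3$ for $j\le t_{i-1}$. The copies of $s_0$ have equal occupancies, at most $1/N$, so (11) also gives $\varsigma t_0\gtrsim N$.

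**Step 3: amplification.** For $i\ge1$,
$$d(s_i)=\rho_{\min}+\frac12d(s_i')(1-p(s_i'))+\frac12\sum_{s\in\{s_{i+1},s_{i+1}'\}}d(s)p(s),$$
where the last sum is empty for $i=n$. Insert this in the sum $\varsigma\sum_{j<t_i}d_j(s_i)(\Delta_j(s_i)+\zeta)$, which is positive by (11).

- The first term contributes at most $\varsigma t_i/N$.
- For the second, (14) gives $\Delta_j(s_i)+\zeta\le(\Delta_j(s_i')-\zeta)-c_i/2$. Moreover $d_j(s_i')(1-p_j(s_i'))\ge1/(6n)$ for $j<t_{i-1}$. By (12), the contribution is at most $\tilde O((\varsigma t_i)^{2/3})-c_i\varsigma t_{i-1}/(24n)$.
- For the third, (15) gives $-\Delta_j(s)-\zeta\ge c_n/2$ for $j<t_i$. By (13), the contribution is at most $\tilde O((\varsigma t_i)^{2/3})$.

Since $\varsigma t_i\gtrsim N$, we conclude that
$$\varsigma t_{i-1}\lesssim\varsigma t_i/N+(\varsigma t_i)^{2/3}\lesssim N^{-1/3}\varsigma t_i .$$
Thus $t_i\ge N^{1/4}t_{i-1}$, and $t_n\ge N^{n/4}>\epsilon^{-k}\ge T$. This is a contradiction.

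So $p_t(s_n)\le2/3$ for all $t\le T$. With probability at least $1/2$, all these iterates have gap at least $\rho_{\min}rc_n/3>2\epsilon$. This contradicts accuracy. ∎

### C.4 The batch size: part (iii)

Put $X_1=\epsilon^{1-\nu}/\lambda$, and suppose that $\eta/B>\epsilon^{1-\nu}\Lambda_f(X_1)$. Consider the bandit with reward $r$ for action $0$ and $r+\Delta$ for action $1$, where $\Delta:=\epsilon/r$. By (i), $\lambda\le\Delta\le r^2$.

We use two test functions, modeled on the scale and speed densities of a one-dimensional diffusion (Karlin & Taylor, 1981). All estimates concern the discrete iteration.

**Step 1: scales.** Define the even functions
$$W(x)=\frac{B\,p(x)(1-p(x))}{\eta r^2m(x)}\ge1,\qquad\Psi(x)=\int_0^x\lambda yW(y)\,dy,$$
and let $X>0$ solve $\Psi(X)=\log^2(1/\epsilon)$. Splitting the integral at $X_1$ gives
$$\int_0^XW\le\frac{B\Lambda_f(X_1)}{\eta r^2}+\frac{\Psi(X)}{\lambda X_1}\le\frac{2r^2}\epsilon=\frac{2r}\Delta.\tag{16}$$
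Hence $\Psi(X)\le2rX$, so $X\ge2$. From $W\ge1$, we get $\lambda X\le\sqrt{2\lambda}\log(1/\epsilon)\le r^4=\epsilon^\nu$.

The function $\log W$ is $\tilde O(1)$-Lipschitz. On $[-X,X]$, we thus have $W(x)\lesssim\int_0^XW$, and $\lambda|x|W(x)\lesssim\Psi(x)$ when $|x|\ge1$. Therefore
$$(\lambda|x|+\Delta)W(x)\lesssim1\qquad\text{on }[-X,X].\tag{17}$$

**Step 2: one iteration.** For $|x|\le X$, (5) gives
$$|Z^e|=(1+O(r))\,\mathbf 1_{S_0=s}\,\frac{m\,r}{\pi_\theta(A_0|s)},\qquad\mathbb EZ^e=\frac m2(\Delta-\lambda x).$$
So $\operatorname{Var}Z^e=(1+O(r))\,m^2r^2/(2p(1-p))$. The increment $\delta x$ of the logit difference then satisfies
$$|\delta x|\le3r,\qquad\mathbb E\,\delta x=\eta m(\Delta-\lambda x),\qquad\mathbb E(\delta x)^2=(1+\tilde O(r))\frac{2\eta m}W .$$
In the last identity, the squared mean is absorbed using (17).

Let $g$ be $C^1$ on $[-X,X]$, and let $\varphi(x)=\int_0^xg$. For $|x|\le X-3r$, Taylor's formula gives, for some $\chi=1+\tilde O(r)$,
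$$\mathbb E\varphi(x+\delta x)-\varphi(x)\le\eta m(x)\Big[(\Delta-\lambda x)g(x)+\chi\max_{|y-x|\le3r}\frac{g'(y)}{W(y)}\Big].\tag{18}$$
Let $\vartheta$ be the first time at which $|x_t|>X-3r$, and let $T_1=\lfloor T/\epsilon\rfloor$.

**Step 3: confinement.** Take $g=\operatorname{sign}(x)(\exp(\Psi/2)-1)$, so that $g'/W=\frac12\lambda|x|\exp(\Psi/2)$. By (17), $\Psi$ is $\tilde O(1)$-Lipschitz. The second term of the bracket in (18) is thus at most $\frac23\lambda(|x|+1)\exp(\Psi(x)/2)$, and the whole bracket is at most
$$\lambda|x|+(2\Delta-\lambda|x|/3)\exp(\Psi(x)/2).$$
If $\lambda|x|\le6\Delta$, then $\Psi(x)\le12r$ by (16). So the bracket is always at most $1$, and $\mathbb E\varphi(x_{T_1\wedge\vartheta})\le T_1\le\epsilon^{-k-1}$.

On the other hand, $\varphi\ge0$ and $\varphi(x_\vartheta)\ge r(\exp(\Psi(X)/3)-1)$, which is superpolynomial in $1/\epsilon$. Thus $\mathbb P(\vartheta\le T_1)=o(1)$.

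**Step 4: the frequency of the better arm.** Let $\zeta(x)=2\Delta+\sqrt r\,\lambda|x|$ and $\Phi(x)=\int_0^x\zeta W$. On $[-X,X]$, $\Phi$ is $\tilde O(1)$-Lipschitz and $|\Phi|\le4r+\sqrt r\,\Psi(X)=o(1)$. Now take
$$g(x)=\exp(\Psi(x)-\Phi(x))\int_x^X\frac{(2p-1)W}m\exp(-\Psi).$$
The integrand is odd, so the lower limit can be replaced by $|x|$. In particular $g\ge0$. Differentiating gives
$$F:=\frac{g'}W=(\lambda x-\zeta)g-\frac{(2p-1)\exp(-\Phi)}m .$$
By (17), $|g'|\lesssim g+W/m$. For $|y-x|\le3r$, Grönwall's inequality gives $|g(y)-g(x)|\lesssim r\,(g+W/m)(x)$. Using (17) again,
$$|\chi F(y)-F(x)|\lesssim r\big[(\lambda|x|+\Delta)g(x)+1/m(x)\big].$$
In (18), the terms $\lambda xg$ cancel. The remaining term $(\Delta-\zeta)g=-(\Delta+\sqrt r\lambda|x|)g$ absorbs the error proportional to $g$. Hence
$$\mathbb E\varphi(x+\delta x)-\varphi(x)\le\eta\,(1-2p(x)+o(1)),\tag{19}$$
uniformly for $|x|\le X-3r$.

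By Lemma C.1 and (16), $g\le2\int_0^XW/m\le16r^2\Gamma_f(X)/\epsilon$. Since $X\le\epsilon^\nu/\lambda$, part (ii) gives $|\varphi|\le16r^2\eta T/\epsilon=o(\eta T_1)$. Summing (19) up to $T_1\wedge\vartheta$ and using Step 3,
$$\frac1{T_1}\sum_{t<T_1}\mathbb E\,p(x_t)\le\frac12+o(1).$$
As $T=o(T_1)$, some $t\in[T,T_1]$ has $\mathbb E\,p(x_t)\le2/3$. Its expected gap is at least $\Delta/6>\epsilon$, which contradicts accuracy. ∎

## D Application to Specific Generators

**Proof of Corollary 5.2.** The bound $\beta_f\ge2$ follows from (1), and the upper bounds follow from Corollary 4.2. For the lower bounds, suppose that a complexity $K^{\mathsf b}\epsilon^{-\mathsf a}$ is attainable. Take $K=\epsilon^{-\nu}$, and apply Theorem 5.1 with $k\ge\mathsf a+\mathsf b$. By (i), $y:=\epsilon^{1-\nu}/\lambda\ge1$. Parts (ii) and (iii) read
$$\eta T\ge y\,\epsilon^{2\nu-1}\,\Gamma_f(y\,\epsilon^{2\nu-1}),\qquad\frac B\eta\ge\frac{\epsilon^{\nu-1}}{\Lambda_f(y)}.\tag{20}$$
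Since $\eta\le1$, the first inequality gives $\mathsf a+\mathsf b\nu\ge(1-2\nu)(\beta_f+1)$. Letting $\nu\to0$ proves claim 1.

Now suppose that, for some $\beta\ge2$, we have $\Gamma_f(x)\gtrsim x^\beta$ and $\Lambda_f(x)\lesssim x^3$ for all $x\ge1$. Multiplying the inequalities in (20) gives
$$TB\gtrsim y^{\beta-2}\,\epsilon^{-(1-2\nu)(\beta+1)-(1-\nu)}\ge\epsilon^{-(\beta+2)+(2\beta+3)\nu}.\tag{21}$$
The sample exponent is then at least $\beta+2$.

For claim 2, the case $\beta_f\ge3$ follows from claim 1. If $\beta_f<3$, Lemma C.1 gives $\bar p/m\lesssim(1+x)^2$, so $\Lambda_f(x)\lesssim x^3$. By (1), (21) applies with $\beta=2$.

For claim 3, Lemma C.1 gives $m(x)=x^{-\beta_f+o(1)}$. Hence $\bar p(x)=\int_x^\infty m=x^{1-\beta_f+o(1)}$ and $\Lambda_f(x)=x^{2+o(1)}$. Apply (21) with $\beta=2$ if $\beta_f=2$, and with $\beta\uparrow\beta_f$ otherwise. ∎

**Proof of Corollary 5.3.** The exponents follow from (2) and Corollary 5.2. For $\alpha\in[1/\log(1/\epsilon),1/2]$, (2) gives $K_f\le\log^2(1/\epsilon)$ and $\Gamma_f(x)\le(1+x)^3$. Lemma C.1 then gives $\Lambda_f(x)\lesssim x^3$ for $x\ge1$. If $T>\epsilon^{-4}$, there is nothing to prove. Otherwise Theorem 5.1 applies with $k=4$, and (21) with $\beta=2$ yields $TB\gtrsim\epsilon^{-4+7\nu}$. ∎
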